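# Universal Real-Time Computing Without Polynomials: A Short Proof of the Approximation Theorem for Liquid State Machines

Claude

*Autonomous unpublished manuscript*

A basic question about liquid state machines is why a liquid that merely distinguishes its inputs is good enough for computing on them. Maass, Natschläger and Markram showed that, on uniformly bounded and uniformly Lipschitz inputs, every time invariant filter with fading memory can be uniformly approximated by such a machine. It suffices that the basis filters are time invariant, have fading memory and separate input histories, and that the readouts approximate continuous functions on compact sets. Their proof rests on the Stone-Weierstrass Theorem. We prove the same theorem, under the same hypotheses, without any approximation theorem. A covering argument on pairs of inputs yields a liquid whose state distances dominate the distances between target outputs, up to a small error. One formula then supplies the readout. The complete proof takes about a page, including the compactness argument. It also covers spike trains with a minimal interspike distance, provided that missing spikes are regarded as infinitely old.

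## Introduction

The main mathematical result of (Maass et al., 2002), their Theorem 1, derives the universality of liquid state machines from a separation property of the liquid and an approximation property of the readout. Its proof follows the method of (Boyd & Chua, 1985). One makes the input histories into a compact metric space and identifies fading memory with continuity. The Stone-Weierstrass Theorem then provides a polynomial in finitely many basis filters that is close to the target filter. Finally this polynomial is replaced by an admissible readout.

This has remained the standard route. It is taken in (Maass & Markram, 2004), in the discrete-time theory of (Grigoryeva & Ortega, 2018), in the unified treatment of (Monzani & Prati, 2024), and recently for exponential basis filters in Proposition 5.2 of (Álvarez-López et al., 2026). An extension of the Stone-Weierstrass Theorem is developed in (Sugiura et al., 2024) for reservoirs that lack fading memory. The standard argument is brief on the page because its central step, from the separation of individual pairs to uniform approximation, is left to the cited theorem. Much of the work in that theorem goes into making the approximant a polynomial. But the last step uses only that the polynomial is continuous.

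In this article we construct a continuous readout directly, from two classical devices. The first is an estimate of the form $|g(u)-g(v)|\le\varepsilon+C\,\gamma(u,v)$, where $g$ is continuous and $\gamma$ separates points. Such estimates are the basis of Korovkin's method; see (Altomare, 2010) and Lemma 3 of (Gal & Niculescu, 2021). The second is the infimum formula used in (McShane, 1934) to extend Lipschitz functions, which is also known as the Pasch-Hausdorff envelope. Compactness is proved by the familiar method of repeated subdivision. Our contribution is the observation that these devices together give the whole theorem. We are not aware of an earlier proof of it along these lines.

## Approximating without Polynomials

Suppose that a readout knows, for every input $v$, the liquid state caused by $v$ and the target output for $v$. When it is shown a state $x$, it lets each $v$ make a bid: the target output for $v$, plus the distance from $x$ to the state caused by $v$. It answers with the infimum of the bids. This answer is continuous in $x$, since no bid changes faster than $x$ does.

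If $x$ was caused by the input $u$, then $u$ itself bids exactly the right value. Hence the answer is never too high. It can be too low only if some $v$ has a much smaller target output than $u$, although their states are close. So we need a liquid for which, for all pairs of inputs,

$$\text{distance of target outputs}\;<\;\text{tolerance}\;+\;\text{distance of liquid states}.$$

We measure the distance of liquid states by summing the differences of their components. For a single pair of inputs the inequality is then easy to achieve: take enough copies of a basis filter that separates them. Furthermore, *adding basis filters never destroys the inequality*. Liquids that serve different pairs can therefore be placed side by side, and compactness shows that finitely many of them serve all pairs.

## Filters and Machines

For constants $K,K'>0$ let

$$U=\{u:\mathbf R\to[-K,K]\;:\;|u(t)-u(s)|\le K'|t-s|\text{ for all }t,s\in\mathbf R\}.$$

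A *filter* $F$ assigns to each input $u\in U^n$ an output function $Fu:\mathbf R\to\mathbf R^k$. We write $F[u]$ for the output $(Fu)(0)$ at time 0. Input and output values are measured in the maximum norm $\|\cdot\|$; any other norm gives the same theorems.

The filter $F$ is *time invariant* if $(Fu)(t)=F[u^t]$ for all $u$ and $t$, where $u^t(s)=u(s+t)$. It has *fading memory* if, given $u\in U^n$ and $\varepsilon>0$, one can find $\delta,T>0$ such that every $v\in U^n$ with $\|u(t)-v(t)\|<\delta$ on $[-T,0]$ satisfies $\|F[u]-F[v]\|<\varepsilon$. Here $\delta$ and $T$ may depend on $u$.

A *liquid state machine* (LSM) consists of a finite list $B_1,\dots,B_m$ of real-valued basis filters and a readout map $f$. Its liquid state and its output at time $t$ are

$$(Lu)(t)=\langle (B_1u)(t),\dots,(B_mu)(t)\rangle\qquad\text{and}\qquad f\big((Lu)(t)\big).$$

## Universality of LSMs for Analog Inputs and Spike Trains

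Theorem 1 in Appendix A is Theorem 1 of (Maass et al., 2002) in full. The classes of basis filters and readouts are arbitrary, subject to the original hypotheses. Inputs and outputs may have any finite dimension, and the error bound holds for all inputs at all times. We also prove the converse for continuous readouts.

Theorem 2 is the counterpart for spike trains with a minimal interspike distance. Only the meaning of "close inputs" changes in its proof. The definition of fading memory on spike trains in (Maass et al., 2002) compares the last few spikes of two inputs, and does not specify what happens if an input has too few spikes. We place missing spikes at time $-\infty$. Appendix B shows that the theorem fails if a missing spike may be matched only with another missing spike.

## Discussion

To compare proofs one has to count the results that they invoke. The usual proof of the Stone-Weierstrass Theorem (Stone, 1948) approximates $|x|$ by polynomials, deduces that a closed algebra is closed under maxima and minima, interpolates the target at two points, and then carries out two nested covering arguments. The short proofs of (Brosowski & Deutsch, 1981) and (Ransford, 1984) use polynomial approximations of a step function instead. These are combined with the construction of approximate indicator functions in the first case, and with Zorn's Lemma in the second.

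Steps 1 and 2 in Appendix A replace all of this by one cover and one formula. The remaining parts of our proof, namely the compactness of the inputs and the passage to an admissible readout, are needed in the standard proof as well. We prove compactness in the form in which fading memory is defined, so that no weighted metric has to be introduced.

The closest classical relative of the argument is the lattice version of the Stone-Weierstrass Theorem, associated with Kakutani and Krein (see (Stone, 1948)). One could apply it to all continuous functions of finitely many basis filters, and thereby also avoid polynomials. Its proof still requires two-point interpolation and two nested covers, one for minima and one for maxima. These are unnecessary here because our local objects are inequalities with nonnegative terms, which can simply be added to.

Like the original proof, ours gives no bound on the size of the liquid. It does identify a sufficient condition on a single finite liquid, inequality (1) below. This condition is expressed in terms of distances between liquid states, the kind of quantity by which separation was measured in the simulations of (Maass et al., 2002).

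## Appendix A: Theorems and Proofs

A class $CB$ of filters has the *point-wise separation property* if, whenever $u,v\in U^n$ differ at some time $s\le0$, there is a $B\in CB$ with $B[u]\ne B[v]$. A class $CF$ of functions has the *approximation property* if, for every $m$ and every compact $X\subseteq\mathbf R^m$, each continuous $h:X\to\mathbf R^k$ is a uniform limit on $X$ of members of $CF$.

**Theorem 1** (Maass et al., 2002)**:** *Let $U$ be the class of functions bounded by $K$ with Lipschitz constant $K'$. Let $CB$ be a class of time invariant fading memory filters on $U^n$ with the point-wise separation property, and let $CF$ have the approximation property. Then for every time invariant fading memory filter $F$ on $U^n$ and every $\varepsilon>0$ there are $B_1,\dots,B_m\in CB$ and $f\in CF$ such that*

$$\big\|(Fu)(t)-f\big((B_1u)(t),\dots,(B_mu)(t)\big)\big\|\le\varepsilon\qquad\text{for all }u\in U^n,\ t\in\mathbf R .$$

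For an integer $N\ge1$, call $w,w'\in U^d$ *$N$-close* if $\|w(t)-w'(t)\|\le1/N$ for all $t\in[-N,0]$. Fading memory of a filter $G$ can then be stated as follows:

**(FM)** For every $u$ and $\varepsilon>0$ there is an $N$ such that $\|G[u]-G[v]\|<\varepsilon$ for all $v$ that are $N$-close to $u$.

We first prove the compactness of the inputs.

**Lemma:** *Assign to each $w\in U^d$ an integer $N(w)\ge 1$, and let $V(w)$ be the set of elements of $U^d$ that are $N(w)$-close to $w$. Then finitely many of the sets $V(w)$ cover $U^d$.*

*Proof.* For each $N$, the set $U^d$ splits into finitely many classes of mutually $N$-close functions. To see this, put $\eta=1/(N(1+2K'))$, take a finite grid that comes within $\eta$ of every point of $[-N,0]$, and classify functions by their values on the grid, rounded down to multiples of $\eta$. Two members of a class differ on $[-N,0]$ by at most $\eta+2K'\eta=1/N$.

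Call a set *bad* if no finite number of the sets $V(w)$ covers it, and suppose that $U^d$ is bad. If a bad set is split into finitely many parts, one part is bad. Hence there are bad sets $S_1\supseteq S_2\supseteq\cdots$ such that the members of $S_N$ are mutually $N$-close. Pick $w_N\in S_N$. For each $t\le0$ the values $w_N(t)$ form a Cauchy sequence; call its limit $w(t)$, and put $w(t)=w(0)$ for $t>0$. The inequalities defining $U$ are preserved in the limit, so $w\in U^d$. Every member of $S_N$ is $N$-close to all $w_l$ with $l\ge N$, and hence to $w$. Thus the bad set $S_{N(w)}$ lies in the single set $V(w)$, a contradiction. ∎

*Proof of Theorem 1.*

*Step 1: The liquid.* We claim that there is a list $B_1,\dots,B_m$ in $CB$ such that

$$\|F[u]-F[v]\|\;<\;\frac{\varepsilon}{2}+\sum_{i=1}^m\big|B_i[u]-B_i[v]\big| \tag{1}$$

for all $u,v\in U^n$.

Consider first a single pair $(u,v)$. If $u$ and $v$ agree at all times $s\le0$, then $F[u]=F[v]$ by (FM), and any list will do. Otherwise some $B\in CB$ has $B[u]\neq B[v]$, and a list of sufficiently many copies of $B$ will do.

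Inequality (1) is strict and involves finitely many filters, all of which satisfy (FM). So there is an $N(u,v)$ such that the list chosen for $(u,v)$ works for all pairs that are $N(u,v)$-close to $(u,v)$. By the Lemma with $d=2n$, there are finitely many lists such that every pair satisfies (1) for one of them. Concatenate these lists. All summands in (1) are nonnegative, so the resulting list works for every pair.

*Step 2: A continuous readout.* Write $L[u]=\langle B_1[u],\dots,B_m[u]\rangle$ and $\|x\|_1=\sum_i|x_i|$, so that the sum in (1) is $\|L[u]-L[v]\|_1$. For $x\in\mathbf R^m$ and each output component $j=1,\dots,k$ define

$$h_j(x)=\inf_{v\in U^n}\Big(F_j[v]+\|x-L[v]\|_1\Big).$$

For $x=L[u]$, the term with $v=u$ equals $F_j[u]$, and by (1) every term exceeds $F_j[u]-\varepsilon/2$. Therefore

$$F_j[u]-\frac\varepsilon2\;\le\;h_j(L[u])\;\le\;F_j[u]\qquad\text{for all }u\in U^n. \tag{2}$$

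Moving $x$ to $x'$ changes each term by at most $\|x-x'\|_1$. Since $h_j$ is finite at the points $L[u]$, it is finite everywhere, and $|h_j(x)-h_j(x')|\le\|x-x'\|_1$. Thus $h=\langle h_1,\dots,h_k\rangle$ is continuous.

*Step 3: A readout from $CF$.* By (FM), each $u$ has an $N(u)$ such that $L[\cdot]$ is bounded on the inputs that are $N(u)$-close to $u$. By the Lemma with $d=n$, all states $L[u]$ lie in one closed ball $X\subseteq\mathbf R^m$. Choose $f\in CF$ within $\varepsilon/2$ of $h$ on $X$. Then (2) gives $\|F[u]-f(L[u])\|\le\varepsilon$ for all $u\in U^n$. Apply this to the shifted input $u^t\in U^n$. By time invariance, it is the asserted bound at time $t$. ∎

Repetitions in the list are only a convenience. If $B_i$ occurs $c_i$ times, one may keep a single copy and use the norm $\sum_i c_i|x_i|$ in Step 2. Vector-valued basis filters are covered by reading $|\cdot|$ in (1) as $\|\cdot\|_1$.

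The *converse* of Theorem 1 states that, if the members of $CF$ are continuous, every filter that these LSMs approximate uniformly is time invariant and has fading memory. Indeed, each LSM has both properties, because its finitely many basis filters have them and its readout is continuous. The identity $(Fu)(t)=F[u^t]$ passes to limits. For (FM), take an LSM within $\varepsilon/3$ of $F$, apply (FM) to it with $\varepsilon/3$, and use the triangle inequality.

We now let $U$ be the class of spike trains, viewed as 0-1 valued functions of time, whose spikes are at least $\Delta>0$ apart. Let $t_{ij}(u)$ be the time of the $j$-th most recent spike of $u_i$ in $(-\infty,0]$, and put $t_{ij}(u)=-\infty$ if there is no such spike. (A spike at time 0 has to be counted, since the separation property includes $s=0$.) A filter $F$ has *fading memory on spike trains* if for all $u$ and $\varepsilon>0$ there are $\delta>0$ and $r\in\mathbf N$ such that $\|F[u]-F[v]\|<\varepsilon$ whenever, for all $i\le n$ and $j\le r$,

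$$|t_{ij}(v)-t_{ij}(u)|\le\delta\ \text{ if }t_{ij}(u)>-\infty,\qquad t_{ij}(v)\le-1/\delta\ \text{ if }t_{ij}(u)=-\infty. \tag{3}$$

The first clause is the condition of (Maass et al., 2002). The second is our convention for missing spikes.

**Theorem 2:** *Theorem 1 remains true if $U$ is the class of spike trains with interspike distances at least $\Delta>0$, and fading memory of $F$ and of the basis filters is understood in the sense of (3).*

*Proof.* Put $z_{ij}(w)=\exp t_{ij}(w)\in[0,1]$, with $\exp(-\infty)=0$. Now call $w,w'\in U^d$ *$N$-close* if $|z_{ij}(w)-z_{ij}(w')|\le1/N$ for all $i\le d$ and $j\le N$. Since $\exp:[-\infty,0]\to[0,1]$ is a homeomorphism, fading memory on spike trains is exactly (FM).

The proof of the Lemma used the nature of $U$ in two places. For the splitting into finitely many classes, classify $w$ by the integers $\lfloor Nz_{ij}(w)\rfloor$ with $i\le d$ and $j\le N$. For the limit of the $w_N$, note that each sequence $z_{ij}(w_N)$ is Cauchy, and that the limits $z_{ij}\in[0,1]$ satisfy $z_{i,j+1}\le e^{-\Delta}z_{ij}$. Placing spikes in channel $i$ at the times $\log z_{ij}$ with $z_{ij}>0$ therefore gives a $w\in U^d$ with $z_{ij}(w)=z_{ij}$. Hence the Lemma holds for spike trains.

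Inputs that agree up to time 0 are again $N$-close for every $N$, and $U$ is again closed under shifts. So Steps 1 to 3 apply unchanged. ∎

## Appendix B: Details on Missing Spikes

Suppose that the second clause of (3) is replaced by the requirement $t_{ij}(v)=-\infty$. We show that Theorem 2 then fails. Let $n=1$, let $CF$ consist of all continuous functions, and let $CB$ consist of the time invariant filters with

$$B_a[u]=\sum_{j\ge1}z_{1j}(u)^a,\qquad a>0.$$

These are the linear filters with impulse response $e^{-at}$. Since $z_{1j}(u)\le e^{-(j-1)\Delta}$, the series converges uniformly in $u$. Hence each $B_a$ has fading memory in the sense of (3), and also in the modified sense, which admits fewer inputs $v$. The class has the point-wise separation property, because for large $a$ the most recent spike in $(-\infty,0]$ that belongs to just one of $u$ and $v$ dominates $B_a[u]-B_a[v]$.

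Let $(Fu)(t)$ be 1 if $u$ has a spike in $(-\infty,t]$, and 0 otherwise. This filter is time invariant, and it has fading memory in the modified sense (take $r=1$). Let $u$ be the empty spike train, and let $v_T$ have a single spike at time $-T<0$. For every liquid composed from $CB$ we have $L[v_T]\to0=L[u]$ as $T\to\infty$, whereas $F[v_T]=1$ and $F[u]=0$. Thus every continuous readout has uniform error at least $1/2$.
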